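# When Is the Gain from Cokriging Large Enough to Be Seen?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalent Gaussian measures are known to give asymptotically equally good predictions. We prove a converse. For stationary fields of Matérn type observed at random sites, the relative losses of a kriging predictor have a finite sum if and only if the true measure is equivalent to one under which that predictor is exactly optimal. In particular, the total gain of collocated cokriging over kriging is finite exactly when the field is equivalent to a proportional model. The underlying criterion covers misspecified cokriging with any number of variables, any sampling patterns and any dimension. It excludes one value of the difference in smoothness, at which we show that it is false. For the bivariate Matérn model we also find the exact order of growth of the total gain.

*Key words and phrases:* Autokrigeability, cokriging, equivalence of Gaussian measures, infill asymptotics, random design.

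---

Zhang and Cai (2015), discussing the review of Genton and Kleiber (2015), asked why the theoretical advantage of cokriging so often fails to appear in data. They showed that different bivariate Matérn models can define equivalent Gaussian measures. They also recalled that cokriging reduces to kriging when the data are collocated and the covariances are proportional. Together these two ideas suggest a class of fields for which the advantage can never be demonstrated, namely those that are equivalent to a proportional model. We prove that, under a spectral condition and outside one exceptional case, the advantage accumulates without bound for every other field.

For a single variable, equivalence of measures implies asymptotically optimal prediction (Blackwell and Dubins, 1962; Stein, 1988), and Zhang (2004) determined when two Matérn models are equivalent for $d\le3$. Stein (1990) bounded the loss of efficiency through the entropy distance between the measures. Equivalence is not necessary for asymptotic optimality. Kirchner and Bolin (2022) showed that, when arbitrary linear functionals may be observed and predicted, the exact condition has a compact operator where equivalence has a Hilbert–Schmidt one.

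For several variables, Bachoc et al. (2022) extended the sufficient conditions of Zhang and Cai to nonseparable models with a common smoothness. Exact equality of kriging and cokriging is treated by Wackernagel (2003) and Lim and Wu (2022). Chen, Fan and Wang (2026) bound the gain for finite heterotopic designs under separable models. These results leave the following questions open:

- If a wrong or incomplete model costs only a bounded amount over infinitely many predictions, must an equivalence of measures be responsible?
- Which parameters have to be right for the cost to be bounded, and how does this depend on which variables are observed together?
- When the total gain of cokriging is unbounded, how fast does it grow?

We treat all three in one setting. Let $D\subset\mathbb R^d$ be bounded, open and convex, with $0\in D$. Under $P$, let $\mathbf Y=(Y_1,\dots,Y_q)'$ be a centered stationary Gaussian field with covariance $C(x)=\operatorname{Cov}(\mathbf Y(s+x),\mathbf Y(s))$. We assume that its spectral density matrix satisfies

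$$
F(\omega)\asymp \operatorname{diag}\{(1+|\omega|)^{-2a_i}\},\qquad a_i=\nu_i+d/2,\quad \nu_i>0. \tag{1}
$$

Here $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants, in the order of Hermitian matrices where appropriate. Condition (1) allows unequal smoothness, anisotropy and asymmetric cross-covariances, and it asks for no regularity of $F$.

A statistician uses only $Y_1,\dots,Y_p$, where $p\le q$, and a stationary $p\times p$ working covariance $K$ that satisfies (1) with $a_1,\dots,a_p$. The choice $p=1$, $K=C_{11}$ is kriging, and $p=q$ is misspecified cokriging. We write $\bar C$ for the first $p$ columns of $C$.

Let $\mathcal I$ be a family of subsets of $\{1,\dots,q\}$, called patterns, whose union is the whole set. A *design* is a sequence $(s_n,I_n)$ of distinct sites in $D$ and patterns in $\mathcal I$. The variables $Y_i(s_n)$, $i\in I_n$, are observed without error. We write $i\to l$ if every pattern containing $i$ also contains $l$. In a *random design* the pairs $(s_n,I_n)$ are i.i.d., independent of the field, with a density on $D\times\mathcal I$ bounded away from zero and infinity. The symbols $\mathbb P$ and $\mathbb E$ refer to the design, and $E$ to the field.

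Let $\hat Y_i(s_m)$ be the working predictor based on the observations of $Y_1,\dots,Y_p$ at the first $m-1$ sites. Let $\tilde Y_i(s_m)$ be the true conditional mean given all observations at those sites. The total relative loss is

$$
L_n=\sum_{m\le n}\ \sum_{i\in I_m,\ i\le p}\left\{\frac{E(Y_i(s_m)-\hat Y_i(s_m))^2}{E(Y_i(s_m)-\tilde Y_i(s_m))^2}-1\right\}. \tag{2}
$$

Below, $H^a$ is the $L^2$ Sobolev space of order $a$, defined on a domain by restriction.

**Theorem 1.** *Suppose that*

$$
\nu_l-\nu_i\ne d/2\qquad\text{whenever } i\to l \text{ and } l\le p. \tag{3}
$$

*Then, for any given random design, the following are equivalent.*

*(a) $\mathbb P(L_\infty<\infty)>0$.*

*(b) $L_\infty$ is bounded uniformly over all designs.*

*(c) There is a real $q\times p$ matrix $M$, with $M_{il}=0$ unless $i\to l$, such that $R=\bar C-MK$ satisfies*

$$
(s,t)\mapsto R_{il}(s-t)\ \in\ H^{a_i+a_l}(D\times D),\qquad i\le q,\ l\le p. \tag{4}
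$$

*When $p=1$ they are also equivalent to the following.*

*(d) On the $\sigma$-algebra generated by $\{\mathbf Y(s),s\in D\}$, $P$ is equivalent to a centered Gaussian measure $Q$ under which $Y_1$ has covariance $\gamma K$ for some $\gamma>0$ and $Y_i=b_iY_1+W_i$ for $i\ge2$. Here $(W_2,\dots,W_q)$ is independent of $Y_1$, and the constant $b_i$ is zero unless $i\to1$.*

*Condition (3) cannot be removed in any dimension.*

Under $Q$ the working predictor is exactly optimal. To our knowledge the theorem is new even for $p=q=1$. There (3) is vacuous, and the losses are summable if and only if $C$ is equivalent to a multiple of $K$.

That equivalence gives a bounded loss is in the spirit of Stein (1990). The substance is the opposite direction. It does not follow from the sequential criterion for equivalence of Kabanov, Liptser and Shiryaev (1977), which compares the whole conditional laws of all the observations. In (2) the working prediction variances never appear, and $Y_{p+1},\dots,Y_q$ are never predicted.

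The proofs use standard facts about Sobolev spaces on bounded Lipschitz domains (Adams and Fournier, 2003; Edmunds and Triebel, 1996). In particular, for $b>a$ the embedding $H^b(D)\subset H^a(D)$ has singular values $O(n^{-(b-a)/d})$. We also use the following form of the Feldman–Hájek theorem (Parzen, 1963). Two centered Gaussian measures are equivalent if and only if they have the same reproducing kernel Hilbert space $\mathcal H$, with equivalent norms, and the difference of their covariances belongs to $\mathcal H\otimes\mathcal H$.

We begin the proof of Theorem 1 by expressing the loss as a Hilbert–Schmidt norm. By (1), the reproducing kernel Hilbert spaces of $C$ and $K$ on $D$ are

$$
\mathcal H_C=\prod_{i\le q}H^{a_i}(D),\qquad \mathcal H_K=\prod_{l\le p}H^{a_l}(D),
$$

with equivalent norms. Let $\lambda$ be a finite $\mathbb R^p$-valued measure on $D$. The squared norms of $\bar C*\lambda$ and $K*\lambda$ are the variances of $\sum_l\int Y_l\,d\lambda_l$ under the two models, and these are comparable. Hence

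$$
B(K*\lambda)=\bar C*\lambda \tag{5}
$$

defines a bounded operator $B:\mathcal H_K\to\mathcal H_C$, with entries $B_{il}:H^{a_l}(D)\to H^{a_i}(D)$.

Let $\Pi^K_n$ and $\Pi_n^C$ be the orthogonal projections onto the spans of the kernel sections that correspond to the observations at the first $n$ sites. Thus $\Pi_n^Ku=0$ means that $u_l(s_m)=0$ whenever $m\le n$, $l\in I_m$ and $l\le p$. Uniformly over designs,

$$
L_n-L_{n-1}\asymp\|S_n\|_{\rm HS}^2,\qquad S_n=\Pi^C_{n-1}B(\Pi^K_n-\Pi^K_{n-1}). \tag{6}
$$

Indeed, let $u_{n,i}\in\mathcal H_K$ represent the error $Y_i(s_n)-\hat Y_i(s_n)$, for $i\in I_n$, $i\le p$. These functions span the range of $\Pi_n^K-\Pi^K_{n-1}$, and the excess mean squared error of $\hat Y_i(s_n)$ is $\|\Pi_{n-1}^CBu_{n,i}\|^2$. Let $v_{n,i}>0$ be the prediction variance under the diagonal spectral density in (1). Minimal prediction variances are monotone in the spectral density. Therefore the denominator in (2) is comparable to $v_{n,i}$, and $\|\sum_ic_iu_{n,i}\|^2\asymp\sum_ic_i^2v_{n,i}$. This gives (6).

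Each of (c) and (d) implies that, for some $M$ with the zeros required in (c),

$$
(\bar C-MK)(s-t)\in\mathcal H_C\otimes\mathcal H_K. \tag{7}
$$

For (c) this holds because $H^{a+b}(D\times D)\subset H^a(D)\otimes H^b(D)$. For (d) it is the first column of the Feldman–Hájek condition, with $M=\gamma(1,b_2,\dots,b_q)'$. By (7), $Bu=Mu+Tu$ for a Hilbert–Schmidt operator $T$. The zeros of $M$ ensure that $\Pi^K_{n-1}u=0$ implies $\Pi^C_{n-1}Mu=0$. We may therefore replace $B$ by $T$ in (6), and $L_\infty\lesssim\|T\|^2_{\rm HS}$. So (c) and (d) each imply (b), and (b) implies (a).

Next let $p=1$ and assume (c). Multiplication by $M=B-T$ maps $\mathcal H_K$ into $\mathcal H_C$, so $M_i=0$ when $a_i>a_1$. By (5), $\langle (Bu)_1,u\rangle_{\mathcal H_K}\gtrsim\|u\|^2$. Since $T$ is compact, this forces $\gamma=M_1>0$. Put $b_i=M_i/\gamma$ and $W_i=Y_i-b_iY_1$. As $b_i=0$ when $a_i>a_1$, the field $(Y_1,W_2,\dots,W_q)$ again satisfies (1).

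Let $Q$ keep the law of $(W_2,\dots,W_q)$ and make $Y_1$ independent of it, with covariance $\gamma K$. Then (1) holds under $Q$ too. The two covariances of $(Y_1,W_2,\dots,W_q)$ differ only by $R_{11}$, by the entries $R_{i1}-b_iR_{11}$, and by their transposes. By (4) the difference lies in the required tensor product, and (d) follows.

It remains to prove that (a) implies (c). The idea is that, up to a Hilbert–Schmidt error, $B$ preserves zeros at the sites, and an operator that preserves all zeros is a multiplication. The starting point is the identity

$$
\Pi_n^CB\,\Pi^K_Nu=\Pi_n^C\sum_{n<m\le N}S_mu\qquad\text{if }\ \Pi^K_nu=0. \tag{8}
$$

For a random design the sites of each pattern are almost surely dense, so $\Pi_N^K$ tends strongly to the identity. On the event $L_\infty<\infty$, the operator $S=\sum_mS_m$ satisfies $\|S\|_{\rm HS}^2\asymp L_\infty$, and $\Pi_n^CBu=\Pi^C_nSu$ whenever $\Pi^K_nu=0$.

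We work one scale at a time. Fix an integer $k>2\max_ia_i$ and put $r=p+d+1$. Let $U(z,t)$ be the open ball with center $z$ and radius $t$, and let $U_z=U(z,r)$. For $j\ge j_0$, with $j_0$ large, put

$$
h=2^{-j},\qquad n_j=2^{jd},\qquad \Omega_j=\{x:U(x,6r)\subset D/h\},\qquad Z_j=\Omega_j\cap\mathbb Z^d .
$$

Then $Z_j$ has of order $n_j$ elements. We magnify covariances and operators by

$$
K^h_{il}(x)=h^{-\nu_i-\nu_l}K_{il}(hx),\qquad (B^h_{il}u)(x)=h^{-\nu_i}(B_{il}\bar u)(hx),\qquad \bar u=h^{\nu_l}u(\cdot/h), \tag{9}
$$

and define $\bar C^h$ and $R^h$ in the same way as $K^h$. Then $\|\bar u\|_{H^{a_l}}\lesssim\|u\|_{H^{a_l}}$. Also $B^h(K^h*\lambda)=\bar C^h*\lambda$ on $D/h$ when $\lambda$ is supported there.

**Lemma 1.** *Let $0<\nu<k-d/2$. For $j\ge j_0$ and $z\in Z_j$, let $\mu_{j,z}$ be signed measures on $U(z,6r)$, of uniformly bounded total variation, that annihilate polynomials of degree less than $k$. Put $\bar\mu_{j,z}(f)=h^{-\nu}\int f(hx)\,\mu_{j,z}(dx)$. Then $\sum_{j,z}|\bar\mu_{j,z}(f)|^2\lesssim\|f\|^2_{H^{\nu+d/2}(D)}$. Consequently, for any Hilbert–Schmidt operator $T$ with values in $H^{\nu+d/2}(D)$,*

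$$
\sum_{j,z}\|\bar\mu_{j,z}\circ T\|^2\lesssim\|T\|_{\rm HS}^2. \tag{10}
$$

*Proof.* Put $a=\nu+d/2$. Extend $f$ to $\mathbb R^d$ and write $f=\sum_{m\ge0}f_m$, where $f_m$ has spectrum in $|\omega|\le2^m$ and the numbers $c_m=2^{ma}\|f_m\|_2$ satisfy $\sum c_m^2\lesssim\|f\|_{H^a}^2$. If $g$ has spectrum in $|\omega|\le 2^m$, Sobolev's inequality bounds the sum of $\sup|g|^2$ over the dyadic cubes of side $2^{-m}$ by a multiple of $2^{md}\|g\|_2^2$.

For $m\ge j$ apply this to $f_m$. For $m<j$ use Taylor's formula, and apply it at scale $2^{-j}$ to the derivatives of $f_m$ of order $k$. The result is

$$
\Big(\sum_z|\bar\mu_{j,z}(f)|^2\Big)^{1/2}\lesssim\sum_{m\ge j}2^{-(m-j)\nu}c_m+\sum_{m<j}2^{-(j-m)(k-a)}c_m .
$$

Young's inequality gives the first claim. Summing it over the images under $T$ of an orthonormal basis gives (10). $\square$

Call a real function $A(x,t)$ of class $C^k$ on $\mathbb R^d\times\mathbb R^d$ *admissible* for $(i,l)$ at $z$ if it has three properties:

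- it vanishes for $x\notin U_z$;
- for each $t$, the function $A(\cdot,t)$ is orthogonal to polynomials of degree less than $k$;
- if $i\to l$, then $A(x,x)=0$ for all $x$.

Define

$$
N_y(A)=\max_{|\alpha|\le k}\ \sup_{x}\ \sup_{t\in U_y}|\partial_t^\alpha A(x,t)|,\qquad \|A\|^2=\sum_{y\in\mathbb Z^d}N_y(A)^2,
$$

$$
\langle B^h_{il},A\rangle=\int \big(B^h_{il}A(x,\cdot)\big)(x)\,dx .
$$

Let $\epsilon_{j,z}$ be the supremum of $|\langle B^h_{il},A\rangle|$ over all $(i,l)$ and all $A$ admissible at $z$ with $\|A\|\le1$. It would be zero if $B$ were multiplication by a matrix $M$ as in (c).

**Lemma 2.** *If (a) holds, then $\sum_j\sum_{z\in Z_j}\epsilon_{j,z}^2<\infty$.*

*Proof.* Fix $(i,l)$ and a finite family of admissible functions $A_{j,z}$. Put $\mathcal N_j^2=\sum_z\|A_{j,z}\|^2$ and $\mathcal N^2=\sum_j\mathcal N_j^2$. By duality it suffices to show that

$$
\Big|\sum_{j,z}\langle B_{il}^h,A_{j,z}\rangle\Big|\lesssim\mathcal N
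$$

with a constant that does not depend on the family. We construct from the design an unbiased estimator of this sum to which (8) applies.

Consider two balls of radius $r$ whose centers are at distance $5r$ from $z$ on opposite sides, labeled $+$ and $-$. In each, choose a unisolvent set for polynomials of degree less than $k$, and surround its points by small disjoint *node balls*. Make them so small that any choice of one node $x_m$ from each is still unisolvent, with Lagrange polynomials $\ell_m$ uniformly bounded on $U_z$. Use translates of one configuration for all $z$. No $U_y$ meets both groups of node balls, so we can assign to each $y\in\mathbb Z^d$ a group that $U_y$ misses.

Fix a pattern $I$ that contains $i$, and that omits $l$ if $i\not\to l$. Call a ball *simple* if it contains exactly one of the points $s_m/h$, $m\le n_j$, and this point has pattern $I$. Let $\mathcal E_{z,y}$ be the event that $U_z$ and the node balls assigned to $y$ are simple, and that $U_y\setminus U_z$ contains none of the points.

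The multinomial formula gives $\mathbb P(\mathcal E_{z,y})\gtrsim1$. Given $\mathcal E_{z,y}$, the point $x$ in $U_z$ is independent of the nodes and has a density $\pi_z\asymp1$ on $U_z$. Let $\chi_y=\chi(\cdot-y)$ be a smooth partition of unity with $\chi_y$ supported in $U_y$. Writing $A=A_{j,z}$, define

$$
\begin{gathered}
\mu_z^\pm=\delta_x-\sum_m\ell_m(x)\,\delta_{x_m},\qquad
u_z^\pm=\sum_{y\text{ assigned to }\pm}\frac{1_{\mathcal E_{z,y}}}{\mathbb P(\mathcal E_{z,y})\,\pi_z(x)}\,\chi_yA(x,\cdot),\\
\xi_{j,z}=\sum_\pm\mu^\pm_z(B^h_{il}u^\pm_z),\qquad V=\sum_{j,z}\xi_{j,z}.
\end{gathered} \tag{11}
$$

Here $\mu_z^\pm$ uses the nodes of group $\pm$. Both $\mu_z^\pm$ and $u_z^\pm$ are zero unless $U_z$ and the node balls of that group are simple. Lemma 1 applies to the $\mu_z^\pm$ with $\nu=\nu_i$, and $\|u_z^\pm\|_{H^k}\lesssim\|A\|$. We now compute the mean of $V$, bound its size, and bound its variance.

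For fixed nodes, $\int\ell_m(x)A(x,\cdot)\,dx=0$. Only the term $\delta_x$ therefore contributes to the mean, and

$$
\mathbb E\,\xi_{j,z}=\langle B^h_{il},A_{j,z}\rangle .
$$

The function $u_z^\pm$ vanishes at every $s_m/h$, $m\le n_j$, at which $Y_l$ is observed. Indeed, the only such point that can lie in the support of one of its terms is $x$, and either $A(x,x)=0$ or $l\notin I$. The measure $\mu^\pm_z$ is carried by points at which $Y_i$ is observed. So, when $L_\infty<\infty$, we may replace $B$ by $S$ in $\xi_{j,z}$. By (10) and the Cauchy–Schwarz inequality,

$$
|V|\lesssim L_\infty^{1/2}\,\mathcal N .
$$

For the variance we use the Efron–Stein inequality $\operatorname{Var}V\le\frac12\sum_m\mathbb E(V-V^{(m)})^2$, where $V^{(m)}$ is computed with $(s_m,I_m)$ replaced by an independent copy $(s_m',I_m')$ (Steele, 1986). The replacement affects only scales with $n_j\ge m$. At such a scale, say that a lattice point is *near* $s$ if it is within $6r$ of $s/h$.

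Boundedly many $z$ are near $s_m$ or $s_m'$. For these we use $|\xi_{j,z}|\lesssim\|A_{j,z}\|$, which holds because $B$ is bounded. For every other $z$, the point $x$ and the measures $\mu_z^\pm$ do not change. The function $u_z^\pm$ changes only in the terms with $y$ near $s_m$ or $s'_m$, and each such term changes by an element of $H_0^k(U_y)$ of norm $\lesssim N_y(A_{j,z})$.

The embedding of $H^k_0(U_y)$ into $H^{a_l}(\mathbb R^d)$ is Hilbert–Schmidt, because $k>a_l+d/2$. Apply (10) to the map $u\mapsto B_{il}\bar u$ on $H_0^k(U_y)$. It shows that the effect of one such $y$, summed over $z$, is $\lesssim\{\sum_zN_y(A_{j,z})^2\}^{1/2}$.

Thus $\sum_z\xi_{j,z}$ changes by at most a multiple of $\Delta_j(s_m)+\Delta_j(s_m')$, where $\Delta_j(s)^2$ is the sum of $N_y(A_{j,z})^2$ over the pairs $(z,y)$ having at least one member near $s$. Since $\mathbb E\Delta_j(s_m)^2\lesssim\mathcal N_j^2/n_j$,

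$$
\operatorname{Var}V\lesssim\sum_m\Big(\sum_{j:\,n_j\ge m}\mathcal N_jn_j^{-1/2}\Big)^2=\sum_{j,j'}2^{-d|j-j'|/2}\mathcal N_j\mathcal N_{j'}\lesssim\mathcal N^2 .
$$

By (a), there are $t<\infty$ and $\delta>0$ with $\mathbb P(L_\infty\le t)=\delta$. By Chebyshev's inequality, this event meets the event $|V-\mathbb EV|\le(2\operatorname{Var}V/\delta)^{1/2}$ with positive probability. Hence $|\mathbb EV|\lesssim(t^{1/2}+\delta^{-1/2})\mathcal N$. $\square$

We now use stationarity to pass from Lemma 2 to the covariance function. Let $\mathcal T$ be the set of real smooth functions supported in the unit ball and orthogonal to polynomials of degree less than $k$. For a test function $\phi$ write $\phi_h=h^{-d}\phi(\cdot/h)$. The spectral density of $K^h$ is comparable to $\operatorname{diag}\{(h+|\omega|)^{-2a_l}\}$, and $\hat\phi(\omega)=O(|\omega|^k)$ for $\phi\in\mathcal T$. So, for each nonzero $\phi\in\mathcal T$ and uniformly in $h$,

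$$
\|K^h*\phi\|_{H^{k+d}}\lesssim1,\qquad\|K^h*\phi*f\|_{H^{k+d}}\lesssim\|f\|_{2},\qquad\int\phi\,(K^h*\phi)\asymp{\rm Id}. \tag{12}
$$

Fix a nonzero $\psi_0\in\mathcal T$, and define the $q\times p$ matrix $\beta_j$ by

$$
\int\psi_{0,h}\,\{(\bar C-\beta_jK)*\psi_{0,h}\}=0 .
$$

It is a regression coefficient at scale $h$. For a constant matrix $\beta$ put $\beta^h_{il}=h^{\nu_l-\nu_i}\beta_{il}$, so that $\bar C-\beta K$ magnifies to $\bar C^h-\beta^hK^h$.

Let $z\in Z_j$ and $\psi\in\mathcal T$. Let $\lambda$ be an integrable $\mathbb R^p$-valued function supported within distance one of $\Omega_j$. We claim that

$$
\Big|\int\psi(x-z)\,\{(\bar C^h-\beta_j^hK^h)*\lambda\}(x)\,dx\Big|\lesssim\epsilon_{j,z}\,\|K^h*\lambda\|_{H^{k+d}}, \tag{13}
$$

with a constant that may depend on $\psi$.

To prove (13), move the origin to $z$. Put $v=K^h*\lambda$, $G=\psi_0\cdot(K^h*\psi_0)$ and $\Gamma=\int G$. Let $\eta$ and $G^\sharp$ be the determinant and the adjugate of the matrix function $G$, computed with convolution as the product. (For $p=1$, $\eta=G$ and $G^\sharp=\delta_0$.) Put $\zeta=G^\sharp*(\psi v)$, so that $G*\zeta=\eta*(\psi v)$. Both $\eta$ and $\zeta$ vanish outside the ball of radius $p$. Consider the $\mathbb R^p$-valued function

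$$
A(x,t)=\int\big\{\eta(w)\,\psi(x-w)\,v(t-w)-\psi_0(x-w)\,(K^h*\psi_0)(t-w)\,\zeta(w)\big\}\,dw. \tag{14}
$$

On the diagonal it equals $\eta*(\psi v)-G*\zeta=0$, so all its components are admissible. By (12) and Sobolev's inequality their norms are $\lesssim\|v\|_{H^{k+d}}$.

The translates of $\lambda$ and $\psi_0$ that occur in (14) are supported in $D/h$. Hence $B^h$ acts on (14) by replacing $K^h$ with $\bar C^h$ in the two functions of $t$. We have $\int\eta=\det\Gamma$, $\int\zeta=(\det\Gamma)\,\Gamma^{-1}\!\int\psi v$ and $\int\psi_0(\bar C^h*\psi_0)=\beta_j^h\Gamma$. Therefore

$$
\sum_l\langle B^h_{il},A_l\rangle=\det\Gamma\,\Big[\int\psi\,\{(\bar C^h-\beta_j^hK^h)*\lambda\}\Big]_i .
$$

Since $\det\Gamma\asymp1$, (13) follows.

We first apply (13) with $\psi=\psi_1:=\psi_{0,1/2}$ and with $\lambda$ equal to $\psi_1(\cdot-z)$ times a coordinate vector. The definition of $\beta_{j+1}$ says that $\int\psi_1\{(\bar C^h-\beta_{j+1}^hK^h)*\psi_1\}=0$. With the last part of (12), we obtain

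$$
h^{\nu_l-\nu_i}\,|\beta_{j+1,il}-\beta_{j,il}|\lesssim\epsilon_{j,z}\qquad\text{for every }z\in Z_j. \tag{15}
$$

If $i\not\to l$, we can say more. Keep only the second term of (14), with the $l$th column of $G^\sharp$ in place of $\zeta$. On the diagonal only the $l$th component is nonzero, so all components are admissible for row $i$. The same calculation gives $h^{\nu_l-\nu_i}|\beta_{j,il}|\lesssim\epsilon_{j,z}$.

Put $\tau=d/2+\nu_i-\nu_l$. We can now choose $M$, with the zeros required in (c), so that

$$
\sum_j4^{j\tau}\,|\beta_{j,il}-M_{il}|^2<\infty\qquad\text{for all }i,l. \tag{16}
$$

If $i\not\to l$, take $M_{il}=0$ and use Lemma 2. If $i\to l$, then Lemma 2 and (15) show that the sequence $2^{j\tau}(\beta_{j+1,il}-\beta_{j,il})$ is square summable, and $\tau\ne0$ by (3). When $\tau>0$, take $M_{il}=\lim_j\beta_{j,il}$ and sum the differences from $j$ to infinity. When $\tau<0$, take $M_{il}=0$ and sum them from $j_0$ to $j$. In both cases Young's inequality gives (16).

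We next apply (13) with $\lambda$ equal to $\phi*f$ times a coordinate vector, where $\phi\in\mathcal T$ and $f\in L^2(\Omega_j)$. By (12), duality, and the invariance of $\mathcal T$ under reflection,

$$
\big\|\{\psi*\phi*(\bar C^h-\beta_j^hK^h)\}(z-\cdot)\big\|_{L^2(\Omega_j)}\lesssim\epsilon_{j,z}.
$$

The left side is therefore square summable over $(j,z)$. By (12) and (16), it remains so when $\beta_j$ is replaced by $M$.

Let $D_j=(1-c_0h)D$. By convexity, for $c_0$ large the $\sqrt d$-neighborhood of $D_j/h$ lies in $\Omega_j$. If $x\in D_j/h$ and $z$ is the nearest lattice point, then $z\in Z_j$ and $x-D_j/h\subset z-\Omega_j$. So the sum over $z$ dominates an integral over $x$. Returning to the original scale, with $R=\bar C-MK$ and $\sigma=a_i+a_l$, we get

$$
\sum_j4^{j\sigma}\iint_{D_j\times D_j}\big|\{(\psi*\phi)_h*R_{il}\}(s-t)\big|^2\,ds\,dt<\infty\qquad\text{for all }\psi,\phi\in\mathcal T. \tag{17}
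$$

The last step is to deduce (4), up to the boundary, from (17). We use a polynomial factorization of the kind employed by Rychkov (1999). Let $\varphi$ be smooth and supported in $U(0,1/2)$, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $\Phi=3\varphi*\varphi-2\varphi*\varphi*\varphi$ and $\varphi_\circ=\varphi_{1/2}$. Then

$$
\Phi_{1/2}-\Phi=(\varphi_\circ-\varphi)*\{3(\varphi_\circ+\varphi)-2(\varphi_\circ*\varphi_\circ+\varphi_\circ*\varphi+\varphi*\varphi)\},
$$

$$
\partial^{\alpha+\alpha'}\Phi=\partial^\alpha\varphi*\partial^{\alpha'}(3\varphi-2\varphi*\varphi),\qquad|\alpha|=|\alpha'|=k,
$$

and all four factors belong to $\mathcal T$. The functions $f_j(s,t)=(\Phi_h*R_{il})(s-t)$ are uniformly bounded and converge to $R_{il}(s-t)$. Since $\sigma<2k$, (17) gives

$$
\sum_j4^{j\sigma}\Big\{\|f_{j+1}-f_j\|^2_{L^2(D_j\times D_j)}+h^{4k}\|f_j\|^2_{H^{2k}(D_j\times D_j)}\Big\}<\infty .
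$$

The domains $D_j\times D_j$ are dilates of one Lipschitz domain by factors close to one. So the restriction of $f_j$ has an extension $g_j\in H^{2k}(\mathbb R^{2d})$ of comparable norm. Put $w_j=g_{j+1}-g_j$.

Cover $D\times D$, with bounded overlap, by balls of radius $O(h)$, each containing a ball of radius $h$ that lies in $D_j\times D_j$. On each, approximate $w_j$ by a polynomial of degree less than $2k$, using the Bramble–Hilbert lemma. The norms of such a polynomial on the large and the small ball are comparable, so

$$
\|w_j\|_{L^2(D\times D)}\lesssim\|f_{j+1}-f_j\|_{L^2(D_j\times D_j)}+h^{2k}\|w_j\|_{H^{2k}(\mathbb R^{2d})}.
$$

It follows that $\sum_j4^{j\sigma}\{\|w_j\|^2_{L^2}+h^{4k}\|w_j\|_{H^{2k}}^2\}<\infty$, with norms over $D\times D$. By the $J$-method of real interpolation, $g_{j_0}+\sum_jw_j$ belongs to $(L^2,H^{2k})_{\sigma/(2k),2}=H^\sigma(D\times D)$. This sum equals $R_{il}(s-t)$, so (c) holds. The equivalences in Theorem 1 are proved. The example showing that (3) is needed is given at the end of the paper.

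We can now say when the improvement from cokriging can be seen in a single realization. Take $p=1$ and $K=C_{11}$. Over the sites at which $Y_1$ is observed, keep the running score

$$
\mathcal D_n=\sum_{m\le n}\frac{(Y_1(s_m)-\hat Y_1(s_m))^2-(Y_1(s_m)-\tilde Y_1(s_m))^2}{E(Y_1(s_m)-\tilde Y_1(s_m))^2}.
$$

Given the design, *$\mathcal D_n$ converges almost surely to a finite limit if $L_\infty<\infty$, and to $+\infty$ otherwise.*

To see this, let $X_n$ be the same sum with numerators $(\tilde Y_1(s_m)-\hat Y_1(s_m))^2$. Then $EX_n=L_n$, and $\mathcal D_n-X_n$ is a martingale with predictable variation $4X_n$. This settles the case $L_\infty<\infty$. As $X_n$ is a nonnegative Gaussian quadratic form, $Ee^{-X_n/2}\le(1+L_n)^{-1/2}$. So $X_n\to\infty$ almost surely when $L_\infty=\infty$, and then $\mathcal D_n/X_n\to1$ by the strong law for martingales.

Under (3) and a random design there are therefore only two possibilities. In the first, cokriging almost surely wins by an unbounded margin. In the second, $P$ is equivalent to a measure $Q$ under which cokriging is identical to kriging. Any sequence of tests whose rejection probability tends to zero under $Q$ then has the same property under $P$.

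To make the criterion explicit, consider the bivariate Matérn model of Gneiting, Kleiber and Schlather (2010), with spectral densities

$$
F_{il}(\omega)=\theta_{il}\,(\alpha_{il}^2+|\omega|^2)^{-\nu_{il}-d/2},\qquad\nu_{ii}=\nu_i. \tag{18}
$$

Up to a factor depending on $\nu_{il}$ and $d$, the coefficient $\theta_{il}$ is $C_{il}(0)\alpha_{il}^{2\nu_{il}}$. Condition (1) says that the squared coherence is bounded away from one. Matérn functions are smooth away from the origin, with exponentially decaying derivatives. Hence, when $K$ is also Matérn, (4) is equivalent to

$$
\int|\hat R_{il}(\omega)|^2(1+|\omega|)^{2(a_i+a_l)}\,d\omega<\infty .
$$

Let $p=q=2$ and $d\le3$, and suppose that all smoothness parameters of both models are equal. Let $\Theta$ and $\Theta^*$ be the true and working matrices of coefficients in (18). Then (4) reduces to $\Theta=M\Theta^*$, and the parameters that matter depend on the sampling scheme:

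- If the data are collocated, the total loss is finite whatever the working variances, correlation and ranges.
- If $\mathcal I=\{\{1,2\},\{2\}\}$, it is finite if and only if $\theta_{12}/\theta_{22}=\theta^*_{12}/\theta^*_{22}$.
- If each variable is sometimes observed alone and $\theta_{12}\neq0$, it is finite if and only if $\Theta^*$ is a multiple of $\Theta$.

So the sufficient condition $\Theta=\Theta^*$ of Zhang and Cai (2015) and Bachoc et al. (2022) is necessary, up to a common factor, in the third scheme. In the first scheme no part of it is needed.

We turn to the size of the gain. Take model (18), collocated data, $p=1$ and $K=C_{11}$. Assume that $F_{12}$ is not a multiple of $F_{11}$, since otherwise $L_n=0$. Define

$$
\kappa=\begin{cases}4\nu_{12}-2\nu_1-2\nu_2,&\nu_{12}\ne\nu_1,\\ 2\nu_1-2\nu_2+4,&\nu_{12}=\nu_1.\end{cases} \tag{19}
$$

Validity of the model forces $2\nu_{12}\ge\nu_1+\nu_2$, so $\kappa\ge0$. The next result assumes (1) but not (3).

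**Theorem 2.** *If $\kappa>d$, then $L_\infty$ is bounded over all designs. If $\kappa\le d$, then for a random design $L_\infty=\infty$ almost surely and, as $n\to\infty$,*

$$
\mathbb EL_n\asymp\begin{cases}n^{1-\kappa/d},&\kappa<d,\\ \log n,&\kappa=d.\end{cases} \tag{20}
$$

*The upper bound in (20) holds for every design.*

When $\nu_{12}\ne\nu_1$, the average gain per prediction thus vanishes as soon as $\nu_{12}$ exceeds $(\nu_1+\nu_2)/2$. The total gain remains visible until the excess passes $d/4$. With a common smoothness and $\alpha_{12}\neq\alpha_{11}$ we have $\kappa=4$. The gain is then invisible in dimensions one to three, however strong the correlation, and it grows logarithmically in dimension four.

We now prove Theorem 2. Let $M=(1,b)'$, where $b=\theta_{12}/\theta_{11}$ if $\nu_{12}=\nu_1$ and $b=0$ otherwise. In both cases

$$
|F_{21}-bF_{11}|/F_{11}\lesssim(1+|\omega|)^{a_1-a_2-\kappa/2}.
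$$

Therefore $T=B-M$, whose first component is zero, maps $\mathcal H_K$ boundedly into $H^{a_2+\kappa/2}(D)$. As an operator into $\mathcal H_C$ it is bounded, and for $\kappa>0$ it has singular values $O(m^{-\kappa/(2d)})$. By (6), for every design,

$$
L_n\lesssim\|T\Pi_n^K\|_{\rm HS}^2\lesssim\sum_{m\le n}m^{-\kappa/d}.
$$

For the lower bound let $\kappa\le d$, and enlarge $k$ so that $k>\nu_{12}+d/2+1$. Put $J(\nu,t)=\int|\hat\psi_0|^2(t^2+|\omega|^2)^{-\nu-d/2}d\omega$. Then

$$
\beta_{j,21}=\frac{\theta_{12}}{\theta_{11}}\,h^{2(\nu_{12}-\nu_1)}\,\frac{J(\nu_{12},\alpha_{12}h)}{J(\nu_1,\alpha_{11}h)},
$$

and $J(\nu,t)=J(\nu,0)-(\nu+d/2)J(\nu+1,0)\,t^2+o(t^2)$ for $\nu=\nu_{12}$. In either case of (19), for large $j$,

$$
h^{\nu_1-\nu_2}\,|\beta_{j+1,21}-\beta_{j,21}|\asymp h^{\kappa/2}. \tag{21}
$$

By (15), $\sum_{j,z}\epsilon_{j,z}^2=\infty$. Neither (15) nor Lemma 2 used (3), so $L_\infty=\infty$ almost surely.

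To obtain the rate, use (11) with $(i,l)=(2,1)$ and with the function (14) that gave (15). Keep only those $z$ for which $hz\in D/2$. Then $\|A\|\lesssim1$, and $|\mathbb E\xi_{j,z}|\asymp h^{\kappa/2}$ by (21). Let $N=\Lambda n_j$, with an integer $\Lambda$ to be chosen. For $\mu=\mu_z^\pm$ and $u=u_z^\pm$, with $\bar\mu$ acting on the second component, (8) gives

$$
\bar\mu(B\bar u)=\bar\mu\Big(\sum_{n_j<m\le N}S_m\bar u\Big)+\bar\mu\big(T(\bar u-\Pi^K_N\bar u)\big).
$$

Lemma 1 with $\nu=\nu_2+\kappa/2$ shows that $\|\bar\mu\circ T\|\lesssim h^{\kappa/2}$. Squaring, summing over $z$ and using (10), we find

$$
n_jh^\kappa\lesssim\mathbb E(L_N-L_{n_j})+n_jh^\kappa\max_{z,\pm}\mathbb E\|\bar u_z^\pm-\Pi_N^K\bar u_z^\pm\|^2. \tag{22}
$$

We claim that the maximum is arbitrarily small for all large $j$, once $\Lambda$ is large. The functions $u^\pm_z(z+\cdot)$ are bounded in $H^k(\mathbb R^d)$. Their tails are uniformly small, because $K^h*\psi_0$ and $K^h*\psi_1$ converge in $H^{k+d}$ as $h\to0$. By Rellich's theorem they lie in a fixed compact subset of $H^{a_1}(\mathbb R^d)$. Passing to a finite net, it suffices to treat $u=w(\cdot-z)$ for one nonrandom $w\in H^{a_1}(\mathbb R^d)$.

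Let $\lambda$ be the $k$th power of the Laplacian applied to a smooth function of compact support. After the rescaling (9), the squared $\mathcal H_K$ distance between $w(\cdot-z)$ and $(K^h*\lambda)(\cdot-z)$ has limit superior, uniformly in $z$, at most a multiple of

$$
\int\big|\hat w-(2\pi)^d\theta_{11}|\omega|^{-2a_1}\hat\lambda\big|^2|\omega|^{2a_1}\,d\omega .
$$

By density, this can be made as small as we please by the choice of $\lambda$. So we may take $u=(K^h*\lambda)(\cdot-z)$. If $v_N(s)$ is the kriging variance at $s$ based on $N$ sites, then

$$
\|\bar u-\Pi_N^K\bar u\|\le h^{-\nu_1}\int|\lambda(x)|\,v_N(hx+hz)^{1/2}\,dx .
$$

For $s\in\frac34D$ and small dyadic $\delta$, the estimate in Lemma 1 gives $v_N(s)\lesssim\delta^{2\nu_1}$ provided each node ball, placed around $s$ at scale $\delta$, contains a site. This fails with probability $O(e^{-cN\delta^d})$. Hence $\mathbb Ev_N(s)\lesssim N^{-2\nu_1/d}$, and $\mathbb E\|\bar u-\Pi^K_N\bar u\|^2\lesssim\Lambda^{-2\nu_1/d}$. This proves the claim.

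For a suitable fixed $\Lambda$, the last term of (22) can now be absorbed into the left side. Thus $\mathbb E(L_{\Lambda n_j}-L_{n_j})\gtrsim n_j^{1-\kappa/d}$ for all large $j$. Summing over disjoint blocks gives (20).

Finally, we show that (3) cannot be removed. Take collocated data, $q=2$, $p=1$ and $\nu_1=\nu_2+d/2$. Let $K=C_{11}$ have Fourier transform $f=(1+|\omega|^2)^{-a_1}$. Let $Y_2$ be obtained by filtering $Y_1$ with a bounded radial transfer function $b(\omega)$ and adding an independent Matérn field of smoothness $\nu_2$. Then (1) holds. We construct $b$ for which (a) is true while (c) and (d) are false.

Let $u_n=K*\lambda_n$ be a unit vector in the range of $\Pi^K_n-\Pi^K_{n-1}$, regarded as a function on $\mathbb R^d$. Put $w_n=|\hat u_n|^2/f$, so that $\int w_n=(2\pi)^d$. Since $u_n$ vanishes at the earlier sites, subtracting a constant from $b$ in $Bu_n$ does not change $\Pi^C_{n-1}Bu_n$. By (6),

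$$
L_\infty\lesssim\mathcal G(b):=\sum_n\inf_{c\in\mathbb R}\int|b-c|^2(1+|\omega|)^{-d}\,w_n\,d\omega .
$$

Let $b_\rho$ be the indicator of $|\omega|\le\rho$. We show that $\mathbb E\mathcal G(b_\rho)=o(\log\rho)$. Put $N=\lceil\rho^d\rceil$, and take $c=1$ for $n\le N$ and $c=0$ for $n>N$. With $e_\omega(s)=\exp(\mathrm i\omega's)$, Parseval's identity in the basis $(u_n)$ gives

$$
\mathcal G(b_\rho)\lesssim1+\int_{|\omega|\le\rho}(1+|\omega|)^{-d}\,t_N(\omega)\,d\omega,\qquad t_N(\omega)=f(\omega)\,\|e_\omega-\Pi^K_Ne_\omega\|^2\lesssim1 .
$$

It suffices to prove, for each $\varepsilon>0$, that $t_N\to0$ in probability, uniformly on $\rho^\varepsilon\le|\omega|\le\rho^{1-\varepsilon}$.

Choose smooth functions $\chi$ and $\chi_1$ of compact support, with $\chi$ supported in $D$, $\chi_1=1$ on $D$, and $\|\chi_1-\chi\|_2$ small. By dominated convergence in the Fourier domain, as $|\omega|\to\infty$,

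$$
f(\omega)^{1/2}\,\big\|\chi_1e_\omega-f(\omega)^{-1}K*(\chi e_\omega)\big\|_{H^{a_1}(\mathbb R^d)}\to\|\chi_1-\chi\|_2 .
$$

Let $\delta_N=O_{\mathbb P}\{(\log N/N)^{1/d}\}$ be the fill distance of the first $N$ sites. When it is small, any $g$ that vanishes at these sites satisfies $\|g\|_{L^2(D)}\lesssim\delta_N^{a_1}\|g\|_{H^{a_1}(D)}$ (Narcowich, Ward and Wendland, 2005; here $a_1>d$). By duality, $\|({\rm Id}-\Pi^K_N)K*(\chi e_\omega)\|\lesssim\delta_N^{a_1}$. Hence

$$
t_N(\omega)^{1/2}\lesssim\|\chi_1-\chi\|_2+(|\omega|\delta_N)^{a_1}+o(1),
$$

which proves the required convergence.

Now choose $\rho_m$ with $\log\rho_m\ge4^m$ and $\mathbb E\mathcal G(b_{\rho_m})\le4^{-m}\log\rho_m$, and put

$$
b=\sum_{m\ge1}(\log\rho_m)^{-1/2}\,b_{\rho_m}.
$$

This function is bounded, radially nonincreasing and tends to zero. By Minkowski's inequality $\mathbb E\mathcal G(b)<\infty$, so (a) holds.

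Suppose that (c) or (d) held. By (7), $T=B-M$ would be Hilbert–Schmidt for some $M$. Apply (10) to its second component, with the measures $\psi_0(x-z)\,dx$, and evaluate each functional at the rescaled function $(K^h*\psi_0)(\cdot-z)$. Since $n_jh^{2(\nu_1-\nu_2)}=1$, this gives $\sum_j(\beta_{j,21}-M_2)^2<\infty$.

But $\beta_{j,21}$ is the average of $b(2^j\omega)$ with weight $|\hat\psi_0|^2(h^2+|\omega|^2)^{-a_1}$. It tends to zero, so $M_2=0$. It is also at least a fixed multiple of the value of $b$ at radius $2^j$. Therefore

$$
\sum_j\beta_{j,21}^2\gtrsim\sum_m\frac{\#\{j\ge j_0:2^j\le\rho_m\}}{\log\rho_m}=\infty .
$$

This contradiction completes the proof of Theorem 1.
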